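\documentclass[12pt]{amsart}
\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The logarithmic threshold of Kolmogorov--Arnold stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dzhenzher and Freedman showed that the inner layer of a Kolmogorov--Arnold (KA) representation can be prepared against any countable family of re-parameterizations of the hidden space. We determine how far countability can be relaxed. For bi-Lipschitz re-parameterizations, every family of zero logarithmic Hausdorff measure can be overcome, and no weaker Hausdorff condition suffices. The lower bound comes from a single volume-preserving $C^1$ flow. Moreover, a symmetric Cantor set of times can be overcome for all $C^1$ flows exactly when its logarithmic capacity is zero. For general homeomorphisms, no Hausdorff condition suffices at all.
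\end{abstract}

\maketitle

\section{Introduction}

Hilbert's 13th problem expressed the belief that functions of many variables cannot be assembled from functions of few. For continuous functions, Kolmogorov and Arnold (KA) showed otherwise \cite{Arnold,Kolmogorov}. In the language of Neural Networks (NNs), one fixed first layer sends $n$ inputs to $2n+1$ hidden neurons, and any continuous target can then be read off by a suitable outer function.

Dzhenzher and Freedman \cite{DF} let an adversary re-parameterize the hidden space. First a list of possible attacks is announced, and the designer builds the first layer. Then the adversary picks an attack from the list, and the designer may respond only by changing the outer function. They proved that the designer wins whenever the list is countable, and asked about continuous families.

Between `countable' and `continuous' lies the whole scale of Hausdorff measures. In this paper we find the point of that scale at which the winner changes. For bi-Lipschitz attacks it lies far below any positive dimension: roughly, at resolution $r$ the designer can afford $\log(1/r)$ distinguishable attacks, and no more.

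The logarithm counts digits. A value of an inner function, read with precision $r$, has about $\log(1/r)$ digits. We show that at any given accuracy a bounded number of digits is enough to answer one attack. The harder direction is that for a suitable flow no cleverer sharing of digits is possible, however wild the inner functions are.

\section{Background and statements}

Throughout, $n>1$, $I:=[\,0,1\,]$, and $\R^m$ carries the maximum norm. As in \cite{DF}, a \textbf{tuple} is a continuous map $\phi\colon I\to I^m$. A tuple, weights $\gamma_1,\ldots,\gamma_n\in\R$ and a homeomorphism $h$ of $\R^m$ determine the hidden map
\[
 \Phi^h\colon I^n\to\R^m,\qquad \Phi^h(x):=\gamma_1h(\phi(x_1))+\ldots+\gamma_nh(\phi(x_n)).
\]
We say that $\phi$ \textbf{overcomes} $h$ if every continuous $f\colon I^n\to\R$ equals $\sum_{j=1}^m g_j\circ\Phi^h_j$ for some continuous $g_j\colon\R\to\R$. A family $\HH$ \textbf{can be overcome} if, for some weights, one tuple overcomes all $h\in\HH$. By \cite[Theorem~2.1]{DF}, for $m=2n+1$ every countable family can be overcome, even with $g_1=\ldots=g_m$. Our positive result keeps this single outer function, while our negative results allow different ones.

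We measure families in the pseudometric $d(h,h'):=\max_{y\in I^m}\abs{h(y)-h'(y)}$. A \textbf{gauge} is a continuous increasing function $\rho$ on $[\,0,\infty)$ with $\rho(0)=0$. A set is \textbf{$\rho$-null} if it has countable covers $\{D_i\}$ with $\sum\rho(\diam D_i)$ arbitrarily small. A set is \textbf{microscopic} \cite{Appell,CG} if for every $q\in(0,1)$ it has a cover $D_1,D_2,\ldots$ with $\diam D_i\leq q^i$. A homeomorphism is \textbf{locally bi-Lipschitz} if it and its inverse are Lipschitz on bounded sets.

\begin{theorem}[proved in \S\ref{s:pos}]\label{t:pos}
Let $\HH$ be a microscopic family of locally bi-Lipschitz homeomorphisms of $\R^{2n+1}$, and let the weights be rationally independent. Then there is a tuple $\phi$ such that for every $h\in\HH$ and every continuous $f\colon I^n\to\R$ we have $f=\sum_{j=1}^{2n+1}g\circ\Phi_j^h$ with a uniformly continuous $g\colon\R\to\R$.
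\end{theorem}

For the lower bound, take $m\geq2$ and $W\in C^1(\R)$, and put
\begin{equation}\label{eq:flow}
 h^t(y):=y+(t,0,\ldots,0)+\bigl(W(y_1-y_2+t)-W(y_1-y_2)\bigr)\cdot(1,\ldots,1).
\end{equation}
This is a translation conjugated by the shear $y\mapsto y+W(y_1-y_2)\cdot(1,\ldots,1)$. So it preserves volume, and it is a \textbf{$C^1$ flow}, i.e.\ a one-parameter group which is $C^1$ jointly in $(t,y)$.

For a finite Borel measure $\sigma$ on $\R$ let $\omega_\sigma(r):=\sup_t\sigma[\,t,t+r\,]$. Call $\sigma$ a \textbf{Dini measure} if $\int_0^1\omega_\sigma(r)\,dr/r<\infty$. Lebesgue measure on an interval is an example, and so are many measures on sets of dimension zero.

\begin{theorem}[proved in \S\ref{s:neg}]\label{t:neg}
There is $W\in C^1(\R)$ with the following property. For any $m\geq 2$, any weights, any tuple $\phi$ with $\phi_1-\phi_2$ non-constant, and any Dini measure $\sigma$, the tuple $\phi$ fails to overcome $h^t$ for $\sigma$-almost every $t$. For $m=2n+1$ the assumption on $\phi_1-\phi_2$ may be dropped.
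\end{theorem}

These two theorems match. Given $l_0=1$ and $0<l_{k+1}<l_k/2$, the \textbf{symmetric Cantor set} $E(l_k)$ is obtained from $I$ by repeatedly replacing each interval of length $l_k$ by its two end subintervals of length $l_{k+1}$.

\begin{theorem}[proved in \S\ref{s:sharp}]\label{t:sharp}
Let $m=2n+1$.
\begin{enumerate}
\item[(a)] Let $\rho$ be a gauge. Every $\rho$-null family of locally bi-Lipschitz homeomorphisms of $\R^m$ can be overcome if and only if
\[
 \liminf_{r\to0}\rho(r)\log(1/r)>0.
\]
\item[(b)] The family $\{h^t: t\in E(l_k)\}$ can be overcome for every $C^1$ flow on $\R^m$ if and only if
\[
 \sum_k2^{-k}\log(1/l_k)=\infty.
\]
\end{enumerate}
\end{theorem}

The condition in (b) is Nevanlinna's criterion for $E(l_k)$ to have zero logarithmic capacity \cite[Chapter~V]{Nevanlinna}. For example, the designer wins if $l_k=\exp(-2^k/k)$ for large $k$, and loses if $l_k=\exp(-2^k/k^2)$ for large $k$.

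Extra neurons do not move the threshold. For $m>2n+1$, let the adversary use the $m-1$ flows obtained by replacing $y_2$ with $y_j$, $j\geq2$, in \eqref{eq:flow}. Theorem~\ref{t:neg} applies to one of them unless all $\phi_1-\phi_j$ are constant. In that case the hidden map takes values in a line, so it is not even injective.

Finally, without a regularity assumption there is no threshold.

\begin{theorem}[proved in \S\ref{s:rough}]\label{t:rough}
For every $m\geq2$ and every gauge $\rho$ there is a compact $\rho$-null family $\HH$ of homeomorphisms of $\R^m$ such that, for any weights and any tuple, $\Phi^h$ is non-injective for some $h\in\HH$. In particular, $\HH$ cannot be overcome.
\end{theorem}

\section{Proof of Theorem~\ref{t:pos}}\label{s:pos}

The construction of the outer function follows the classical iteration \cite{Hedberg,Kahane,DF}. In those proofs an input interval is recognized by a \emph{value} of an inner function. Here it is recognized by a \emph{phase}, which can be imposed at any scale with the same relative tolerance.

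Let $m=2n+1$, and let $\norm{\cdot}_\Z$ be the distance to the nearest integer. For each $N\geq1$ choose phases $\theta_{i,j,r}\in\R/\Z$, where $1\leq i\leq n$, $1\leq j\leq m$, $0\leq r\leq N$, so that the sums
\[
 \Theta(j;r_1,\ldots,r_n):=\theta_{1,j,r_1}+\ldots+\theta_{n,j,r_n}
\]
are pairwise distinct; a generic choice will do. Take $\eta=\eta_N>0$ such that these sums are more than $4n\eta$ apart. Put
\[
 B_{j,r}(\tau):=\{y\in\R:\norm{\gamma_iy-\theta_{i,j,r}}_\Z<\tau\text{ for all }i\}.
\]
By Kronecker's theorem, the linear flow on $(\R/\Z)^n$ with velocity $(\gamma_1,\ldots,\gamma_n)$ is minimal. So by compactness there is $R=R_N$ such that each $B_{j,r}(\eta)$ meets every interval of length $R$.

Call a path $\psi\colon I\to\R^m$ \textbf{$(N,s,\tau)$-marked} if for each $x\in I$ and for all $j$ but at most one, there is $r$ with $\abs{x-r/N}\leq1/N$ and $\psi_j(x)/s\in B_{j,r}(\tau)$. Call it \textbf{$N$-marked} if it is $(N,s,2\eta)$-marked for some $s>0$.

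\begin{lemma}\label{l:outer}
If $h\circ\phi$ is $N$-marked for every $N$, then every continuous $f$ equals $\sum_jg\circ\Phi^h_j$ for a uniformly continuous $g$.
\end{lemma}

\begin{proof}
Let $\norm f=1$. Choose $N$ so that $\abs{f(x)-f(x')}\leq\frac1{2n+2}$ whenever $\abs{x-x'}\leq\frac1N$, and take the corresponding $s$. Choose a continuous $G$ on $\R/\Z$ with $\norm G\leq\frac1{n+1}$ which equals $\frac1{n+1}f(\frac{r_1}N,\ldots,\frac{r_n}N)$ within distance $2n\eta$ of each $\Theta(j;r_1,\ldots,r_n)$. Put $g(z):=G(z/s)$.

For $x\in I^n$, at least $n+1$ indices $j$ are exceptional for none of $x_1,\ldots,x_n$. The sum of $g(\Phi_j^h(x))$ over $n+1$ such indices is within $\frac1{2n+2}$ of $f(x)$. The remaining terms contribute at most $\frac n{n+1}$. Hence $\norm{f-\sum_jg\circ\Phi_j^h}\leq\frac{2n+1}{2n+2}$. Apply the same step to the normalized remainder, and so on. The resulting outer functions are uniformly continuous and their norms decay geometrically, so their sum is as required.
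\end{proof}

For an integer $\Lambda\geq1$, let $\HH_\Lambda$ consist of those $h\in\HH$ which are $\Lambda$-Lipschitz on $I^m$ and whose inverse is $\Lambda$-Lipschitz on the closed $1$-neighborhood of $h(I^m)$. Then $\HH=\bigcup_\Lambda\HH_\Lambda$.

\begin{lemma}\label{l:step}
For any $N,\Lambda$ there is $q\in(0,\frac12]$ with the following property. Let $h\in\HH_\Lambda$, let $0<\eps\leq1$, and let the $\eps$-neighborhood of $\phi(I)$ lie in $I^m$. Then there is a tuple $\phi'$ with $\norm{\phi'-\phi}\leq\eps$ such that $h'\circ\phi''$ is $N$-marked for all $h'$ with $d(h',h)\leq q\eps$ and all tuples $\phi''$ with $\norm{\phi''-\phi'}\leq2q\eps$.
\end{lemma}

\begin{proof}
Put $s:=\eps/(2R\Lambda)$. Partition $I$ into intervals of length at most $\frac1{2N}$ on which $h\circ\phi$ oscillates by at most $Rs$. At each division point $x$ take $r$ with $\abs{x-r/N}\leq\frac1{2N}$, and choose $\psi_j(x)\in sB_{j,r}(\eta)$ within $Rs$ of $h_j(\phi(x))$. Between division points, move the coordinates of $\psi$ linearly, \emph{one at a time}. Then $\psi$ is $(N,s,\eta)$-marked and $\norm{\psi-h\circ\phi}\leq2Rs=\eps/\Lambda$. So $\phi':=h^{-1}\circ\psi$ is $\eps$-close to $\phi$. Finally,
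\[
 \norm{h'\circ\phi''-\psi}\leq(1+2\Lambda)q\eps=2R\Lambda(1+2\Lambda)qs.
\]
It suffices to make this at most $\eta s/\max_i\abs{\gamma_i}$, and this condition on $q$ does not involve $\eps$, $h$ or $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pos}]
Enumerate the pairs $(N,\Lambda)$ as $(N_p,\Lambda_p)$, $p\geq1$. Take $q_p$ from Lemma~\ref{l:step} and put $P_p:=2^{p+1}\log(1/q_p)$. Cover $\HH_{\Lambda_p}$ by subsets $D_{p,i}$, $i\geq1$, with $\diam D_{p,i}\leq e^{-iP_p}$. Since $P_p\to\infty$, we may list all pairs $(p,i)$ as $(p_k,i_k)$, $k\geq1$, in non-decreasing order of $iP_p$.

Put $\eps_1:=\frac14$ and $\eps_{k+1}:=q_{p_k}\eps_k$. With $X:=i_kP_{p_k}\geq4\log2$ we have
\[
 \sum_{l\leq k}\log(1/q_{p_l})\leq\sum_p\frac X{P_p}\log(1/q_p)=\frac X2.
\]
Hence $\eps_{k+1}\geq\frac14e^{-X/2}\geq e^{-X}\geq\diam D_{p_k,i_k}$.

Let $\phi^0$ be constant at the center of $I^m$. Obtain $\phi^k$ from $\phi^{k-1}$ by Lemma~\ref{l:step} with $N_{p_k}$, $\Lambda_{p_k}$, $\eps_k$ and any $h\in D_{p_k,i_k}$; if this set is empty, change nothing. The lemma applies since $\sum\eps_k\leq\frac12$. The limit tuple $\phi$ satisfies $\norm{\phi-\phi^k}\leq2\eps_{k+1}=2q_{p_k}\eps_k$. So $h'\circ\phi$ is $N_{p_k}$-marked for all $h'\in D_{p_k,i_k}$. Thus $h'\circ\phi$ is $N$-marked for all $N$ and all $h'\in\HH$, and Lemma~\ref{l:outer} applies.
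\end{proof}

\section{Proof of Theorem~\ref{t:neg}}\label{s:neg}

We look for signed measures on $I^n$ which almost cancel in every hidden neuron; this is Sternfeld's duality obstruction \cite{Sternfeld}. The function $W$ will be a sum of Gaussian noises on rapidly decreasing scales. The designer sees the noise before choosing $\phi$, and so can bias it. The key Lemma~\ref{l:budget} says that at resolution $\eps$ the total bias over all well separated times is $O(\log(1/\eps))$.

Put $L_k:=2^{k/100}$ and $\eps_k:=e^{-L_k}$. Fix a smooth $\beta\colon\R\to[\,0,1\,]$ vanishing outside $(-\frac12,\frac12)$ with $\sum_{z\in\Z/2}\beta(x-z)^2=1$, where $\Z/2$ is the set of multiples of $\frac12$. For independent standard Gaussians $\xi_{k,z}$ define
\[
 Z_k(x):=\sum_{z\in\Z/2}\xi_{k,z}\,\beta(\eps_k^{-98}x-z),\qquad W_k:=\sum_{l=1}^k\eps_l^{100}Z_l.
\]
The values of $Z_k$ at points pairwise at least $\eps_k^{98}$ apart are independent standard Gaussians.

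Below $k$ is large, and $C$ denotes absolute constants. When $k$ is fixed we write
\[
 L:=L_k,\quad\eps:=\eps_k,\quad\ell:=\eps^{98},\quad M:=\lceil\eps^{-97}\rceil,\quad M_0:=\lceil\eps^{-95}\rceil.
\]
Note that $M\ell\leq2\eps$. \textbf{Grid points} are the multiples of $\eps^{200}$.

Let $\Omega_k$ be the event that $\abs{\xi_{l,z}}\leq L$ for all $l\leq k$ and $\abs z\leq\eps^{-99}$. It fails with probability at most $Ck\eps^{-99}e^{-L^2/2}$, so almost surely it holds for all large $k$. On $\Omega_k$, the functions $W_k$, $W_{k-1}$ and their derivatives are bounded on $[\,-2L,2L\,]$ by $C_0L$, with $C_0$ absolute. Also, $W_k-W_{k-1}$ has $C^1$ norm at most $CL\eps^2$ there. Hence almost surely $W:=\lim W_k$ exists and belongs to $C^1(\R)$.

\begin{lemma}\label{l:spread}
Almost surely the following holds for all large $k$. If $s,s'\in[\,-L,L\,]$ are grid points with $\abs{s-s'}\geq3\eps$, then any interval of length $2\eps^{101}$ contains $W_k(s+i\ell)-W_k(s'+i\ell)$ for at most $\eps^{20}M$ indices $i\in\{1,\ldots,M\}$.
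\end{lemma}

\begin{proof}
On $\Omega_k$ it suffices to consider at most $\eps^{-102}$ fixed intervals of length $4\eps^{101}$. Fix one of them, fix $s,s'$, and condition on all $Z_l$ with $l\neq k-100$. Note that $\eps_{k-100}=\eps^{1/2}$.

Split the indices into residue classes modulo $\lceil\eps^{-49}\rceil$; each class has at least $\eps^{-47}$ elements. Within a class, all the points $s+i\ell$ and $s'+i\ell$ are at least $\eps^{49}$ apart. So the differences in question are independent Gaussians of variance $2\eps^{100}$, and each lies in our interval with probability at most $\eps^{50}$. By Hoeffding's inequality \cite{Hoeffding}, the proportion that do so exceeds $\eps^{20}$ with probability at most $\exp(-\eps^{-7}/2)$. There are at most $\eps^{-C}$ choices of $s$, $s'$, the interval and the class. Apply the Borel--Cantelli lemma.
\end{proof}

Partition $\R$ into \textbf{bins} of length $\eps^{101}$. For $x\in\R^M$, call a bin \textbf{heavy} if it contains $x_i$ for more than $\eps^9M$ indices $i$, and call these indices heavy too. Let $\alpha(x)$ be the proportion of heavy indices.

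Let $\VV=\VV_k$ be the set of $\eps^{-101}$-Lipschitz functions $\R\to[\,-1,1\,]$. Put $C_1:=C_0+1$. For a fixed $\gamma$ let $\Pi$ be the set of measures
\[
 M_0^{-2}\sum_{p,p'=1}^{M_0}a_pb_{p'}\,\delta_{\tilde x_p+\gamma\tilde y_{p'}},
\]
where $a_p,b_{p'}\in\{0,1\}$ and $\tilde x_p,\tilde y_{p'}\in[\,-C_1L,C_1L\,]$ are grid points. Then $\abs\Pi\leq e^{CM_0L}$.

\begin{lemma}\label{l:sample}
Let $\eps\leq\abs\gamma\leq1$, $x,y\in[\,-C_1L,C_1L\,]^M$ and $w\in\{0,1\}^M$. There is $\pi\in\Pi$ such that for all $V\in\VV$
\[
 \Bigl|M^{-2}\sum_{i,i'}w_iV(x_i+\gamma y_{i'})-\int V\,d\pi\Bigr|\leq\alpha(x)+\alpha(y)+CL\eps.
\]
\end{lemma}

\begin{proof}
Put $a_i:=0$ if $i$ is heavy for $x$, and $a_i:=w_i$ otherwise. Put $b_{i'}:=0$ if $i'$ is heavy for $y$, and $b_{i'}:=1$ otherwise. At the cost $\alpha(x)+\alpha(y)$, it suffices to approximate $\nu:=M^{-2}\sum a_ib_{i'}\delta_{x_i+\gamma y_{i'}}$. Sample $M_0$ indices $i$ and $M_0$ indices $i'$, uniformly and independently. Let $\nu'$ be the analogous average over the $M_0^2$ sampled pairs, so that $\E\nu'=\nu$.

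Cover $[\,-2C_1L,2C_1L\,]$ by at most $CL\eps^{-102}$ disjoint intervals $Q$ of length $\eps^{102}$. The $0$--$1$ matrix $a_ib_{i'}\mathbf 1_Q(x_i+\gamma y_{i'})$ has mean $\nu(Q)$. Each of its rows and columns has mean at most $2\eps^9$, since an interval of length $\eps^{102}/\abs\gamma$ meets at most two bins. Two terms of $\nu'(Q)$ are independent unless they share a sample. Therefore
\[
 \operatorname{Var}\nu'(Q)\leq\bigl(M_0^{-2}+4\eps^9M_0^{-1}\bigr)\nu(Q)\leq5\eps^{104}\nu(Q).
\]
By the Cauchy--Schwarz inequality, $\sum_Q\abs{\nu'(Q)-\nu(Q)}\leq CL\eps$ for some sample. Every $V\in\VV$ oscillates by at most $\eps$ on each $Q$, so $\abs{\int V\,d(\nu'-\nu)}\leq CL\eps$. It remains to round the sampled numbers towards zero to grid points.
\end{proof}

A \textbf{strategy} consists of a number $\gamma$ with $2\eps\leq\abs\gamma\leq1$, vectors $u,v\in[\,-L,L\,]^M$, and $w\in\{0,1\}^M$. With $\xi,\xi'$ auxiliary independent standard Gaussians, put
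\[
 T_kV(z):=\log\E\exp V\bigl(z+\eps^{100}(\xi+\gamma\xi')\bigr).
\]
The operator $T_k$ maps $\VV$ to itself. For $s,s'\in\R$ let
\[
 x_i:=u_i+W_k(s+i\ell),\qquad y_{i'}:=v_{i'}+W_k(s'+i'\ell),
\]
and define $x_i^-,y_{i'}^-$ in the same way with $W_{k-1}$ in place of $W_k$. The \textbf{bias} of the strategy at $(s,s')$ is $c(s,s'):=\sup_{V\in\VV}J_{s,s'}(V)\geq0$, where
\[
 J_{s,s'}(V):=M^{-2}\sum_{i,i'}w_i\bigl(V(x_i+\gamma y_{i'})-T_kV(x_i^-+\gamma y_{i'}^-)\bigr).
\]

\begin{lemma}\label{l:budget}
Almost surely the following holds for all large $k$. For every strategy, every $K\leq1/\eps$, and all $s_1,\ldots,s_K,s_1',\ldots,s_K'\in[\,-L,L\,]$ pairwise at least $4\eps$ apart,
\[
 \sum_{r=1}^Kc(s_r,s_r')\leq CL.
\]
\end{lemma}

\begin{proof}
\emph{Rounding.} Round $\gamma,u,v,s_r,s_r'$ towards zero to grid points. On $\Omega_k$ this changes each bias by at most $CL\eps^{99}\leq\eps$, and so changes the sum by at most $1$. Thus it suffices to consider rounded configurations. In these $\abs\gamma\geq\eps$ and the $2K$ points are at least $3\eps$ apart. There are at most $e^{CML}$ rounded configurations. Fix one, and write $x^r,y^r,J_r$ for the objects attached to $(s_r,s_r')$.

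\emph{Few indices are heavy.} Assume the conclusion of Lemma~\ref{l:spread}. Each $x^r$ has at most $\eps^{-9}$ heavy bins. Let $r\neq r'$. Prescribing the bins of $x_i^r$ and $x_i^{r'}$ confines
\[
 x^r_i-x^{r'}_i=W_k(s_r+i\ell)-W_k(s_{r'}+i\ell)
\]
to an interval of length $2\eps^{101}$. So at most $\eps^{-18}\eps^{20}M=\eps^2M$ indices are heavy for both $x^r$ and $x^{r'}$. By inclusion--exclusion, and by the same argument for $y$,
\begin{equation}\label{eq:heavy}
 \sum_r\alpha(x^r)\leq1+K^2\eps^2\leq2,\qquad\sum_r\alpha(y^r)\leq2.
\end{equation}

\emph{A fixed test function.} In this paragraph and the next, condition on $Z_1,\ldots,Z_{k-1}$ and on nothing else. The $2KM$ values $Z_k(s_r+i\ell)$, $Z_k(s_r'+i'\ell)$ are independent standard Gaussians. Fix $r$ and $V$, and let $Y_{i,i'}$ be the summands in $J_r(V)$. By the definition of $T_k$ we have $\E e^{Y_{i,i'}}=1$. With indices taken modulo $M$,
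\[
 MJ_r(V)=\frac1M\sum_{p=1}^M\ \sum_{i=1}^MY_{i,i+p},
\]
and each inner sum has independent terms. (This is Hoeffding's device for $U$-statistics \cite{Hoeffding}.) By convexity, $\E e^{MJ_r(V)}\leq1$.

\emph{A short list of test functions.} Let $A_r(V)$ be the part $M^{-2}\sum w_iT_kV(x_i^-+\gamma y_{i'}^-)$ of $J_r(V)$; it does not depend on $Z_k$. For each $\pi\in\Pi$ choose $V_{r,\pi}\in\VV$ which maximizes $\int V\,d\pi-A_r(V)$ up to $\eps$. (Take the first suitable member of a fixed sequence dense in $\VV$ for locally uniform convergence.) Put $J_r^*:=\max_\pi J_r(V_{r,\pi})$. These variables are independent for different $r$, and $KM_0\leq M$, so
\[
 \E\exp\Bigl(M\sum_rJ_r^*\Bigr)\leq\abs\Pi^K\leq e^{CML}.
\]
Apply Markov's inequality, sum over the rounded configurations, and use the Borel--Cantelli lemma. For a large absolute $C_2$ we obtain that almost surely, for all large $k$ and all rounded configurations,
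\begin{equation}\label{eq:list}
 \sum_rJ_r^*\leq C_2L.
\end{equation}

\emph{All test functions.} On $\Omega_k$, apply Lemma~\ref{l:sample} to $x^r,y^r,w$. It gives $\pi$ with error $e_r:=\alpha(x^r)+\alpha(y^r)+CL\eps$. For any $V\in\VV$,
\[
 J_r(V)\leq\int V\,d\pi-A_r(V)+e_r\leq\int V_{r,\pi}\,d\pi-A_r(V_{r,\pi})+\eps+e_r\leq J_r^*+\eps+2e_r.
\]
Now sum over $r$, using \eqref{eq:heavy}, \eqref{eq:list} and $K\eps\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:neg}]
Fix an outcome for which $\Omega_k$ and the conclusion of Lemma~\ref{l:budget} hold for all large $k$. This fixes $W$.

Suppose first that $m=2n+1$ and $\phi_1-\phi_2$ is constant. Then the first two coordinates of $\Phi^{h^t}$ differ by a constant, so only $2n$ inner functions are in use. By Sternfeld's theorem \cite{Sternfeld}, if every continuous function on a compact metric space of dimension $n\geq2$ is a sum of continuous functions of $m'$ fixed continuous real functions, then $m'\geq2n+1$. So $\phi$ overcomes no $h^t$. The same is obviously true if some weight vanishes.

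So assume that $\phi_1-\phi_2$ is non-constant and, renumbering the inputs, that $\gamma:=\gamma_2/\gamma_1$ satisfies $0<\abs\gamma\leq1$. Choose disjoint non-degenerate closed intervals $A,B$ in the range of $\phi_1-\phi_2$. For $a\in A\cup B$ let $\hat x(a)$ be the least point at which $\phi_1-\phi_2$ equals $a$; this is a Borel function. Denote by $\langle F\rangle$ the mean of $F(a,b)$ over $A\times B$. Splitting $\sigma$ into countably many pieces, we may assume that it is a probability measure on a compact interval $\Sigma$ of length less than $\min(1,\operatorname{dist}(A,B))$. From now on $C$ may depend on $A$ and $B$.

Fix a neuron $j$. Put $u(a):=\phi_j(\hat x(a))-W(a)$ on $A\cup B$, and $u:=0$ elsewhere. Then
\begin{equation}\label{eq:neuron}
\begin{gathered}
 \Phi_j^{h^t}(\hat x(a),\hat x(b),0,\ldots,0)=\gamma_1S(a,b)+\mathrm{const},\\
 S(a,b):=u(a)+W(a+t)+\gamma\bigl(u(b)+W(b+t)\bigr),
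\end{gathered}
\end{equation}
where the constant does not depend on $a,b$. Define $S_k$ like $S$, with the same $u$ but with $W_k(a+t)$ and $W_k(b+t)$. For a Borel function $w\colon\R\to\{0,1\}$ put
\[
 c_k^w(t):=\sup_{V\in\VV_k}\bigl\langle w(a)\bigl(V(S_k)-T_kV(S_{k-1})\bigr)\bigr\rangle\geq0.
\]
This function of $t$, like the other suprema below, is lower semicontinuous and hence Borel.

\emph{The biases are summable.} Shifting $(a,b)$ by $(i\ell,i'\ell)$, where $1\leq i,i'\leq M$, changes the last mean by at most $C\eps$. Averaging over these shifts gives
\[
 c_k^w(t)\leq\bigl\langle c(a+t,b+t)\bigr\rangle+C\eps.
\]
Here the bias is that of the strategy $u_i=u(a+i\ell)$, $v_{i'}=u(b+i'\ell)$, $w_i=w(a+i\ell)$, which \emph{does not depend on $t$}. If $t_1,\ldots,t_K\in\Sigma$ are at least $4\eps$ apart, then for large $k$ so are all the points $a+t_r$, $b+t_r$. So Lemma~\ref{l:budget} gives $\sum_rc_k^w(t_r)\leq CL$. Cut $\Sigma$ into intervals of length $\eps$ and group them modulo $5$. We obtain, for all large $k$ and uniformly in $w$,
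\begin{equation}\label{eq:mean}
 \int c_k^w\,d\sigma\leq CL_k\,\omega_\sigma(\eps_k).
\end{equation}
The right side is summable in $k$. Indeed, $L_k$ is a constant multiple of $L_k-L_{k-1}$, so it is at most $C\int_{\eps_k}^{\eps_{k-1}}\omega_\sigma(r)\,dr/r$.

\emph{Telescoping.} Let $g\colon\R\to[\,-1,1\,]$ be continuous and $0<\lambda\leq1$. Let $\zeta_k$ be an auxiliary centered Gaussian of variance $(1+\gamma^2)\sum_{l>k}\eps_l^{200}$, and put
\[
 G_k(z):=\log\E e^{\lambda g(z+\zeta_k)},\qquad\bar g_k(z):=\E g(z+\zeta_k).
\]
Then $\abs{G_k}\leq1$ and $G_{k-1}=T_kG_k$. Differentiating the Gaussian density gives $\abs{G_k'}\leq e^2\eps_{k+1}^{-100}$. Since $100\cdot2^{1/100}<101$, we have $G_k\in\VV_k$ for large $k$. Therefore
\[
 \langle wG_k(S_k)\rangle\leq\langle wG_{k-1}(S_{k-1})\rangle+c_k^w(t).
\]
Further, $G_k(S_k)\to\lambda g(S)$ pointwise. Also $G_k\leq\lambda\bar g_k+\lambda^2$, because $e^z\leq1+z+z^2$ for $\abs z\leq1$. So for any large $k_0$
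\begin{equation}\label{eq:tele}
 \langle w\,g(S)\rangle\leq\langle w\,\bar g_{k_0}(S_{k_0})\rangle+\lambda+\lambda^{-1}\sum_{k>k_0}c_k^w(t).
\end{equation}

\emph{Cancellation.} For $q=1,2,\ldots$ put
\[
 \chi_q(a):=\operatorname{sign}\sin(qa),\qquad\Delta_{j,q}(t):=\sup_g\langle\chi_q\,g(S)\rangle,
\]
the supremum being over all $g$ as above. For fixed $k_0$ and $t$, the functions $\bar g_{k_0}$ are uniformly bounded and uniformly Lipschitz, and $S_{k_0}$ is bounded on $A\times B$. So the functions $\bar g_{k_0}(S_{k_0})$ form a precompact set in $L^2(A\times B)$. Since $\chi_q\to0$ weakly, $\sup_g\langle\chi_q\,\bar g_{k_0}(S_{k_0})\rangle\to0$ as $q\to\infty$.

Add the inequalities \eqref{eq:tele} for the pairs $(\mathbf1_{\chi_q=1},g)$ and $(\mathbf1_{\chi_q=-1},-g)$. Take the supremum over $g$ and integrate. By \eqref{eq:mean} and dominated convergence,
\[
 \limsup_{q\to\infty}\int\Delta_{j,q}\,d\sigma\leq2\lambda+C\lambda^{-1}\sum_{k>k_0}L_k\,\omega_\sigma(\eps_k).
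\]
Letting $k_0\to\infty$ and then $\lambda\to0$, we see that the left side is zero. This holds for each $j$, so by Fatou's lemma
\begin{equation}\label{eq:cancel}
 \liminf_{q\to\infty}\sum_{j=1}^m\Delta_{j,q}(t)=0\quad\text{for $\sigma$-almost every }t.
\end{equation}

Finally, suppose that $\phi$ overcomes $h^t$. The outer functions may be taken bounded, as the hidden map has compact range. By the open mapping theorem there is $C_t$ such that they may be chosen with $\norm{g_j}\leq C_t\norm f$. Apply this to $f(x)=\sin\bigl(q(\phi_1-\phi_2)(x_1)\bigr)$. By \eqref{eq:neuron},
\[
 \langle\abs{\sin qa}\rangle=\langle\chi_q\sin qa\rangle\leq C_t\sum_j\Delta_{j,q}(t).
\]
The left side tends to $2/\pi$. So $t$ belongs to the null set excluded in \eqref{eq:cancel}.
\end{proof}

\section{Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

For a $C^1$ flow, every $h^t$ is locally bi-Lipschitz, and $t\mapsto h^t$ is Lipschitz on $I$. Clearly, Lipschitz images of microscopic sets are microscopic.

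\begin{proof}[Proof of (b)]
Suppose that the series diverges. Given $P>0$, put $N_k:=\lfloor P^{-1}\log(1/l_k)\rfloor$. For $k=1,2,\ldots$ select $N_k-N_{k-1}$ intervals of generation $k$ which are not yet covered, or all of them if fewer remain. Each accounts for a fraction $2^{-k}$ of its generation. Since $\sum(N_k-N_{k-1})2^{-k}=\infty$, the set $E(l_k)$ is eventually covered. If the $i$-th selected interval has generation $k$, then $i\leq N_k$, so its length is at most $e^{-Pi}$. Thus $E(l_k)$ is microscopic, and Theorem~\ref{t:pos} applies.

Suppose that the series converges. Let $\sigma$ give mass $2^{-k}$ to each interval of generation $k$. Then $\omega_\sigma(r)\leq2^{1-k}$ for $r\leq l_k$, so
\[
 \int_0^1\omega_\sigma(r)\,\frac{dr}r\leq\sum_{k\geq0}2^{1-k}\log(1/l_{k+1})<\infty.
\]
By Theorem~\ref{t:neg}, no tuple overcomes the flow \eqref{eq:flow} at all times in $E(l_k)$.
\end{proof}

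\begin{proof}[Proof of (a)]
Suppose that the lower limit is positive. For any $P>0$, a $\rho$-null family is covered by sets of diameters at most $r_i\in(0,1)$ with $\sum1/\log(1/r_i)\leq1/P$. Arrange the $r_i$ in non-increasing order. Then $i/\log(1/r_i)\leq1/P$, i.e.\ $r_i\leq e^{-Pi}$. So the family is microscopic, and Theorem~\ref{t:pos} applies.

Suppose that the lower limit is zero. Choose $r_i\in(0,1/e)$ and integers $k_i$ with
\[
 \rho(r_i)\log(1/r_i)\leq4^{-i},\qquad2^i\log(1/r_i)\leq2^{k_i}\leq2^{i+1}\log(1/r_i).
\]
Put $l_k:=3^{-k}\prod_{i:\,k_i\leq k}r_i$. Then
\[
 \sum_k2^{-k}\log(1/l_k)=2\log3+\sum_i2^{1-k_i}\log(1/r_i)<\infty.
\]
So for the flow of Theorem~\ref{t:neg} the family $\{h^t:t\in E(l_k)\}$ cannot be overcome. For large $i$ it is covered by $2^{k_i}$ sets of diameter at most $r_i$, and $2^{k_i}\rho(r_i)\leq2^{1-i}$. Hence it is $\rho$-null.
\end{proof}

\section{Proof of Theorem~\ref{t:rough}}\label{s:rough}

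This section is independent of the previous ones. Write $y=(y_1,y')\in\R\times\R^{m-1}$, and likewise $\phi=(\phi_1,\phi')$. Each attack is a composition of two shears. The first makes $y_1$ sweep an interval while $y'$ hardly moves. The second turns this sweep into a Peano curve, with which the adversary steers two inputs to the same hidden state.

Call $1,\ldots,B$ \textbf{letters}, where $B:=4m$. Fix $c_1,\ldots,c_B\in\R^{m-1}$, any $m-1$ of which are linearly independent. There is $\kappa>0$ such that, for any $y'$, at most $m-2$ letters $b$ satisfy $\abs{c_b\cdot y'}<\kappa\abs{y'}$.

\begin{lemma}\label{l:zoom}
For $\mu,d>0$ put $F_b(y'):=\mu4^{-b}\sin\frac{2\pi c_b\cdot y'}{\kappa d}$ and $\nu:=\mu4^{-B}/2$. Let $(z,p)\colon J\to\R\times\R^{m-1}$ be a path with $z(J)\supset[\,a-\mu,a+\mu\,]$. Then for all but at most $m-1$ letters $b$ there is a closed interval $J'\subset J$ such that
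\[
 \diam p(J')\leq d\quad\text{and}\quad(z+F_b\circ p)(J')\supset[\,a-\nu,a+\nu\,].
\]
\end{lemma}

\begin{proof}
Choose closed intervals $J\supset J_1\supset\ldots\supset J_B$ with $z(J_b)=[\,a-2\mu4^{-b},a+2\mu4^{-b}\,]$. If $\diam p(J_b)\leq d$, then $J'=J_b$ works for $b$. If this fails for some letter, let $b^*$ be the largest such letter, and take $J'\subset J_{b^*}$ with $\diam p(J')=d$. For $b<b^*$ we have $\abs{z-a}\leq\mu4^{-b}/2$ on $J'$. For all but at most $m-2$ of these letters, the sine in $F_b$ takes both values $\pm1$ on $p(J')$, so $J'$ works.
\end{proof}

Choose $r_k>0$ with $r_{k+1}\leq r_k/2$ and $B^k\rho(5r_{k+1})\to0$. Put $d_k:=r_{k+1}/k$. Let $P_k\colon\R\to[\,-1,1\,]^{m-1}$ be a continuous $1$-periodic surjection vanishing outside $\Z+[\,0,1/k\,]$. Start with $\mu_1:=r_1$ and $U^0:=0$, and for $k=1,2,\ldots$ do the following.
\begin{itemize}
\item Take $F_{k,b}$ and $\nu_k$ from Lemma~\ref{l:zoom} for $\mu_k,d_k$.
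\item Choose $0<\tau_k\leq\nu_k/10$ so that $U^{k-1}$ oscillates by at most $d_k$ on intervals of length $5\tau_k$. Put $U^k(z):=U^{k-1}(z)+r_kP_k(z/\tau_k)$.
\item Choose $0<\mu_{k+1}\leq\min(\tau_k/4,r_{k+1})$ so that $U^k$ oscillates by at most $d_k$ on intervals of length $\mu_{k+1}$.
\end{itemize}
Let $U:=\lim U^k$. For a sequence of letters $t=(t_1,t_2,\ldots)$ put
\[
 z^k(y):=y_1+\sum_{l\leq k}F_{l,t_l}(y'),\qquad z_t:=\lim z^k,\qquad h^t(y):=\bigl(z_t(y),\,y'+U(z_t(y))\bigr).
\]
Each $h^t$ is a composition of two continuous shears, hence a homeomorphism. If $t$ and $\tilde t$ share their first $k$ letters, then $\abs{z_t-z_{\tilde t}}\leq\mu_{k+1}$, so $d(h^t,h^{\tilde t})\leq d_k+4r_{k+1}\leq5r_{k+1}$. Thus $\HH:=\{h^t\}$ is compact and $\rho$-null.

Fix a tuple and weights, numbered so that $\abs{\gamma_2}\leq\abs{\gamma_1}$. If $\phi$ is constant, or $\gamma_2\in\{0,\pm\gamma_1\}$, then no hidden map is injective. So assume that $\phi$ is non-constant and that $\gamma:=\gamma_2/\gamma_1$ satisfies $0<\abs\gamma<1$.

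Once $t_1,\ldots,t_k$ are chosen, a \textbf{$k$-probe} is a closed interval $J\subset I$ together with a number $a$ such that
\[
 \diam\phi'(J)\leq d_k\quad\text{and}\quad z^k(\phi(J))=[\,a-\mu_{k+1},a+\mu_{k+1}\,].
\]
Its \textbf{value} is $\bigl(a,\phi'(\min J)+U^k(a)\bigr)$. A pair of $k$-probes with values $Q_1,Q_2$ \textbf{aims at} $w=(w_1,w')$ if $Q_1+\gamma Q_2$ has first coordinate $w_1$ and lies within $4d_k$ of $w$.

\begin{lemma}\label{l:steer}
Let $k$ be large in terms of $\gamma$, and let $(k-1)$-probes $(J_1,a_1)$, $(J_2,a_2)$ aim at $w$. For all but at most $2(m-1)$ letters $t_k$, there is a pair of $k$-probes inside $J_1$ and $J_2$ respectively which aims at $w$. Moreover, there are two such pairs with disjoint second intervals.
\end{lemma}

\begin{proof}
For all but at most $2(m-1)$ letters $t_k$, Lemma~\ref{l:zoom} gives $J_i'\subset J_i$, $i=1,2$, with $\diam\phi'(J_i')\leq d_k$ and $z^k(\phi(J_i'))\supset[\,a_i-\nu_k,a_i+\nu_k\,]$. The vector
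\[
 e:=w'-\bigl(\phi'(\min J_1')+U^{k-1}(a_1)\bigr)-\gamma\bigl(\phi'(\min J_2')+U^{k-1}(a_2)\bigr)
\]
satisfies $\abs e\leq6d_{k-1}\leq\abs\gamma r_k$.

For $\abs s\leq5\tau_k$ put $a_1(s):=a_1-\gamma s$ and $a_2(s):=a_2+s$. Then $a_2(s)/\tau_k$ runs through at least nine consecutive intervals $[\,q,q+1/k\,]$, $q\in\Z$. Call such an interval quiet if $P_k(a_1(s)/\tau_k)=0$ for all the corresponding $s$. Of any two consecutive intervals at least one is quiet, since otherwise $\gamma$ would be within $2/k$ of an integer. On a quiet interval there is $s$ with $\gamma r_kP_k(a_2(s)/\tau_k)=e$.

For this $s$ choose $k$-probes $(J_i'',a_i(s))$ with $J_i''\subset J_i'$. The new terms of $U^k$ contribute exactly $e$, and each of the four terms subtracted in $e$ changes by at most $d_k$. So these probes aim at $w$. Finally, use one quiet interval among the first two and one among the last two. The resulting numbers $a_2(s)$ differ by more than $2\mu_{k+1}$, so the two intervals $J_2''$ are disjoint.
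\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rough}]
First we show that $z_t\circ\phi$ is non-constant for some $t$. This is clear if $\phi'$ is constant. Otherwise take $k$ with $d_k\leq\diam\phi'(I)$, and a letter $b<B$ for which the sine in $F_{k,b}$ takes both values $\pm1$ on $\phi'(I)$. Then $(F_{k,b}-F_{k,B})\circ\phi'$ is non-constant. So of two sequences which differ only by having $b$ or $B$ in place $k$, at least one is as required.

For this sequence and large $k$, the set $z^{k-1}(\phi(I))$ contains an interval of length $2\mu_k$. Keep its first $k-1$ letters. Lemma~\ref{l:zoom} gives a letter $t_k$ and a $k$-probe, with some value $Q$. Two copies of this probe aim at $w:=(1+\gamma)Q$. Lemma~\ref{l:steer} gives a letter $t_{k+1}$ and two pairs of $(k+1)$-probes aiming at $w$, with disjoint second intervals. Since $B>4(m-1)$, at every later step one letter lets us refine both pairs.

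We obtain an infinite sequence $t$ and four nested sequences of intervals. If $x$ lies in all the intervals of one sequence, then the values of the corresponding probes converge to $h^t(\phi(x))$. Hence the equation $h^t(\phi(x_1))+\gamma h^t(\phi(x_2))=w$ has two solutions with different $x_2$. So $\Phi^{h^t}$ is not injective.
\end{proof}

\section{Related work and positioning}

The model comes from \cite{DF}. Theorem~\ref{t:neg} answers \cite[Question~5.1]{DF} negatively for the network considered here, already on zero-dimensional subsets of one flow. Linear maps commute with the summation, so Theorem~\ref{t:pos} supplies uncountable classes for \cite[Question~5.2]{DF}, namely all microscopic sets of invertible matrices.

The later work that we know of goes in other directions:
\begin{itemize}
\item \cite{D-disc} treats discontinuous and unbounded targets, still for countable families;
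\item \cite{D-bdd} gives approximate representations under bounded translations, with an outer function independent of the attack;
\item \cite{D-rand} treats an unknown random translation, and shows that almost everywhere representation by Borel outer functions is governed by the singularity of its law.
\end{itemize}
We know of no earlier published bound, upper or lower, on the metric size of the families that can be overcome.

Two analogies guided \S\ref{s:neg}. Approximating a convolution by a random sample, as in Lemma~\ref{l:sample}, is a familiar device; compare \cite{CS}. A logarithmic threshold, with a random construction on one side, also occurs for the degree of dispersers and extractors \cite{RT}. There the seed plays the role of our attack.

Our results are exact for Hausdorff measures and for symmetric Cantor sets, but they do not decide every individual set. Also, our flow is only claimed to be $C^1$.

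\begin{question}
Suppose that a compact set of times can be overcome for every $C^1$ flow on $\R^{2n+1}$. Must it be microscopic?
\end{question}

\begin{question}
Is the threshold in Theorem~\ref{t:sharp}(a) still logarithmic for families of linear maps?
\end{question}

\section{Conclusions}

The equi-continuity obstruction found in \cite{DF} concerned one way of building the outer function, and left room for a better construction. For bi-Lipschitz attacks a better construction exists, and it carries KA from countable families to all microscopic ones. On the Hausdorff scale this cannot be improved by any choice of inner functions, weights or outer functions. For general homeomorphisms, even arbitrarily thin compact families can make two inputs indistinguishable.

In \cite[Theorem~2.2]{DF} each input has its own tuple and its own adversary. Then $K$ attacks produce $K^n$ combinations, and answering these one at a time would use about $K^n$ digits. This suggests a last question.

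\begin{question}
For $n$ independent bi-Lipschitz adversaries drawing on one family, is the critical number of attacks at resolution $r$ of order $(\log(1/r))^{1/n}$?
\end{question}

\end{document}
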